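# When Does Technical Uncertainty Hasten Pilot Project Investment? A Shadow Market Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

A firm must fund a fixed sequence of pilot steps before a commercial launch. It may suspend the project at no cost and faces no deadline. The market moves in every period, while technical information, independent of the market, arrives only when a step is funded. Payoffs are present values of flows that increase with the market.

Suppose that the market is a one-dimensional Markov chain whose transitions have a monotone likelihood ratio and are continuous in total variation. We prove that the option to suspend can then be removed exactly: the funding rule is that of a firm which can only continue or abandon, but which faces an explicit *shadow market*. As a consequence, more technical uncertainty never delays investment in these markets.

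We also find the limits of this conclusion. In a finite, stochastically monotone market it holds for all projects if and only if the shadow transition matrix is nonnegative, which can fail with three states. With two nondegenerate lognormal factors, a positive dividend rate on revenues and a fixed pilot cost, every mean-preserving increase in the technical volatility of the last pilot step strictly delays that step in some states.

## 1 Introduction

A firm that develops a new technology can learn about the market by waiting, but it can learn about the technology only by spending. A central lesson of the real options literature is that technical uncertainty is therefore a reason to invest sooner.

The usual argument for this lesson is incomplete. Better technical information raises the value of funding a pilot today, but it also raises the value of funding the same pilot tomorrow. Timing depends on which of the two rises more, and convexity of the payoff does not decide this.

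Roberts and Weitzman (1981) derived funding criteria for a project with learning and no market risk. Their firm only has to decide when to abandon. McDonald and Siegel (1986) treated the opposite case, with market risk and no learning, and Majd and Pindyck (1987) added time to build and suspension.

Pindyck (1993) combined the two risks and found, in a parametric model, that technical uncertainty encourages investment. Errais and Sadowsky (2005) separated the pilot from the commercial stage and formulated the problem as a compound perpetual Bermudan option. Their general model has two market factors. They solved a one-factor version by approximate dynamic programming and observed Pindyck's effect numerically. We ask when this effect is a theorem.

Our starting point is the representation of stopping values by expected maxima. It goes back to Darling, Liggett and Taylor (1972), and was developed for Markov processes by Christensen, Salminen and Ta (2013) and Christensen and Irle (2018). Boyarchenko and Levendorskiĭ (2004) and Leung, Yamazaki and Zhang (2015) use Wiener–Hopf methods to treat sequences of options when increments are independent. For diffusions, Carmona and Dayanik (2008) solve multiple stopping problems stage by stage, and Ano (2026) obtains finite-horizon exercise boundaries under a single-crossing condition at each stage.

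This paper contributes to both Markov chain theory and real options.

On the Markov chain side, let $P$ be a transition kernel and $M$ the law of its running maximum at a geometric time. Theorem 1 shows that $M^{-1}PM$ is a stochastically monotone Markov kernel whenever $P$ has a monotone likelihood ratio and is continuous in total variation. For a random walk this kernel is simply $P$, which is why the issue does not arise in Wiener–Hopf theory. For a finite chain, the construction exchanges the triangular factors of $\mathrm{Id}-\alpha P$, where $\alpha$ is the discount factor. Related exchanges have been studied for birth and death processes (Grünbaum and de la Iglesia, 2017; Arcia-Manoleskos and de la Iglesia, 2026) and for products of positive bidiagonal matrices (Mañas, 2026). Gladwell (1998) showed that shifted QR steps preserve total positivity of symmetric matrices. We need no band structure or symmetry, and positivity only of minors of order two.

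On the real options side, Theorem 2 uses this kernel to reduce the pilot problem, with monotone cash flows, to an abandonment problem of the Roberts–Weitzman type. Theorem 3 deduces Pindyck's effect for all these markets and for arbitrary technical learning independent of the market. It also characterizes the finite monotone markets in which the effect holds. Theorem 4 shows that the effect fails, at the last pilot step, in the nondegenerate two-factor lognormal model of Errais and Sadowsky with a single investment level.

Section 2 describes the model and defines the shadow market. Section 3 proves the reduction. Section 4 gives an example and the comparative statics. Section 5 offers closing remarks.

## 2 The Model

### 2.1 General Structure

The project has steps $n=0,1,\dots,N$, taken in this order. The first $N$ form the pilot stage and step $N$ is the commercial launch. At each date $t=0,1,\dots$ the firm either funds the next step, which takes one period, or waits. Waiting is free, preserves past progress, and may last forever. As in the version solved by Errais and Sadowsky, each step has a single investment level.

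The discount factor is $\alpha\in(0,1)$, and $\alpha^\infty=0$. Expectations are taken under a fixed pricing measure, which includes any premium for technical risk. The words increasing and decreasing are used in the weak sense.

### 2.2 Learning and Stochastic Processes

**Assumption 1: The Market**

The market is a time-homogeneous Markov chain $X_t$ on a Borel set $\mathcal X\subset\mathbb R$, with kernel $P$. It is *monotone*: $Pf$ is increasing whenever $f$ is increasing and integrable. There are a function $\Psi\ge1$ and a constant $\gamma<1$ with $\alpha P\Psi\le\gamma\Psi$.

We work in the Banach space $\mathcal B$ of Borel functions with norm $\sup|f|/\Psi$. For bounded payoffs one can take $\Psi=1$.

We call the market an **MLR market** if, in addition, $x\mapsto P(x,\cdot)$ is continuous in total variation and

$$P(x,A)P(x',B)\ge P(x,B)P(x',A) \tag{1}$$

whenever $x<x'$ and the interval $A$ lies to the left of the interval $B$. On a finite space continuity is automatic, and (1) says that all $2\times2$ minors of $P$ are nonnegative. Such a matrix is called TP$_2$.

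A regular diffusion with inaccessible endpoints, observed at the funding dates, has both properties: its transition density is continuous, and (1) is due to Karlin and McGregor (1959). This covers lognormal and mean-reverting prices. Another example is $X_{t+1}=\mu(X_t)+\xi_{t+1}$, with $\mu$ continuous and increasing and with i.i.d. shocks having a log-concave density.

**Assumption 2: Learning**

Before step $n$ the firm knows a technical state $\theta_n$ in a standard Borel space. Funding the step produces $\theta_{n+1}$ with law $Q_n(\theta_n,\cdot)$, independently of the market.

The state may contain the whole history of test results, so no particular form of learning is imposed.

**Assumption 3: Cash Flows**

Funding step $n$ pays a Borel amount $r_n(\theta_n,X_t)$. We have $|r_n(\theta,x)|\le\ell(\theta)\Psi(x)$ for a finite function $\ell$ with $Q_n\ell\le \mathrm{const}\cdot\ell$. Each $r_n(\theta,\cdot)$ belongs to

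$$\mathcal C=\{G\in\mathcal B:\ G-\alpha PG\text{ is increasing}\}.$$

Thus $\mathcal C$ consists of the present values of flows that increase with the market, and it contains all constants. In the leading case, $r_n=-I_n(\theta)$ for $n<N$, and $r_N$ is the present value of operating profits less the launch cost.

### 2.3 Change of Market

Let $T$ be independent of $X$, with $\Pr(T\ge t)=\alpha^t$. Let $\tau=\min\{t\ge1:X_t>X_0\}$. Define

$$Mf(x)=\mathbb E_x f\Big(\max_{t\le T}X_t\Big),\qquad Uf(x)=\mathbb E_x[\alpha^\tau f(X_\tau)],\qquad k=1-U1.$$

Note that $k\ge1-\alpha$. Optional stopping of the supermartingale $(\alpha/\gamma)^t\Psi(X_t)$ gives $U\Psi\le\gamma\Psi$. Conditioning at $\tau$ gives $Mf=kf+UMf$. Hence $Mf=\sum_{i\ge0}U^i(kf)$, and $M$ is a bounded, invertible operator on $\mathcal B$. We write

$$\hat f:=M^{-1}f=\frac{f-Uf}{k}. \tag{2}$$

Constants are unchanged by this map. The **shadow kernel** is

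$$\tilde P=M^{-1}PM. \tag{3}$$

It depends on $P$ and $\alpha$ but not on the project. It has total mass one, but it may be a signed kernel because of the subtraction in (2).

### 2.4 Bellman Equation

Let $V_n(\theta,x)$ be the value of the project when step $n$ is next, and let $G_n(\theta,x)$ be the value of funding that step now. Then $G_N=r_N$ and

$$G_n=r_n+\alpha PQ_nV_{n+1}\quad(n<N),\qquad V_n=\max\{G_n,\alpha PV_n\}. \tag{4}$$

Here $Q_n$ acts on $\theta$. By Fubini's theorem it commutes with $P$, $M$ and $M^{-1}$, which act on $x$. Since $\alpha P$ is a positive contraction on $\mathcal B$, the equation for $V_n(\theta,\cdot)$ has a unique solution there. Funding is optimal exactly when $G_n\ge\alpha PV_n$.

## 3 Solution Approach: The Shadow Market

We first show that the shadow kernel of an MLR market is a true Markov kernel. We then use it to solve (4).

### 3.1 Theoretical Foundation

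We begin with a single stage. The following proposition is essentially known; see Theorem 5.1 of Christensen and Irle (2018) for part (a). We include a proof for completeness.

**Proposition 1** *Under Assumption 1, let $G\in\mathcal B$ and let $V\in\mathcal B$ solve $V=\max\{G,\alpha PV\}$.*

*(a) If $\hat G$ is increasing, then $V=M(\hat G^+)$, and $G-\alpha PV$ has the same sign as $\hat G$ at every point.*

*(b) If $G\in\mathcal C$, then $V\in\mathcal C$ and $\hat G$ is increasing. If $G-\alpha PG$ is strictly increasing, so is $\hat G$.*

**Proof.** (a) Put $w=\hat G^+$. Conditioning on the first period gives

$$Mw(x)=(1-\alpha)w(x)+\alpha\int w(\max\{x,y\})\,PM(x,dy).$$

Since $w$ is nonnegative and increasing, $Mw\ge\alpha PMw$, with equality exactly where $\hat G\le0$. Next, $Mw-G=M(\hat G^-)\ge0$. The measure $M(x,\cdot)$ is carried by $[x,\infty)$ and has an atom at $x$, so equality holds here exactly where $\hat G\ge0$. Thus $Mw$ solves the equation for $V$, and the signs are as stated.

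(b) Put $f=G-\alpha PG$ and $u=V-G$. Then $u=(\alpha Pu-f)^+$. The right side is a contraction in $u$ that preserves decreasing functions, so $u$ is decreasing. Hence

$$D:=G-\alpha PV=f-\alpha Pu$$

is increasing, and strictly so if $f$ is. Since $V-\alpha PV=D^+$, we have $V\in\mathcal C$.

Fix $x<x'$. Adding a constant $c$ to $G$ adds $c$ to $\hat G$ and changes $V$ by at most $|c|$. So $D(x)$ varies continuously with $c$ and takes every real value, and we may assume that $D(x)=0$. Then $V=\alpha PV$ at all states $y\le x$, and $V=G$ at all states $y\ge x$.

Optional stopping, with $\alpha^tP^t|V|\to0$, gives $G(x)=UV(x)=UG(x)$. Thus $\hat G(x)=0$. Since $\alpha^tV(X_t)$ is a nonnegative supermartingale and $\tau\ge1$,

$$G(x')-D(x')=\alpha PV(x')\ge UV(x')=UG(x').$$

Therefore $\hat G(x')\ge D(x')/k(x')$. This is nonnegative, and it is positive in the strict case. ■

We turn to the shadow kernel. Suppose for now that $\mathcal X=\{1,\dots,m\}$ and that $P$ is TP$_2$ with positive entries. The idea is to delete market states one at a time from the bottom.

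For $1\le c\le m+1$, let $\sigma_c=\min\{t\ge1:X_t\ge c\}$ and define

$$C_c(x,z)=\mathbb E_x[\alpha^{\sigma_c};X_{\sigma_c}=z]\quad(z\ge c),\qquad \phi_c=\alpha-C_c1,\qquad k_c=1-C_c1.$$

The entries of $C_c$ are positive and its row sums are at most $\alpha$. Also $C_1=\alpha P$ and $\phi_1=0$. Put $\eta_c=1/(1-C_c(c,c))$. Counting the visits to $c$ gives

$$C_{c+1}(x,z)=C_c(x,z)+\eta_cC_c(x,c)C_c(c,z),\qquad z>c. \tag{5}$$

**Proposition 2** *Let $P$ be a stochastic TP$_2$ matrix with positive entries, and let $y\le c\le m$. On the range $x,z\ge c$:*

*(a) $C_c(x,z)$ is TP$_2$;*

*(b) $C_c(x,z)/C_y(x,y)$ is increasing in $x$;*

*(c) $C_c(x,z)/C_y(y,z)$ is increasing in $z$.*

**Proof.** (a) We use induction on $c$. If $C_c$ is TP$_2$, then

$$q(x,z)=\frac{C_c(x,z)}{C_c(x,c)C_c(c,z)}$$

is TP$_2$ and increasing in each variable on $x,z\ge c$. For any $2\times2$ submatrix $(q_{ij})$ it follows that

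$$q_{11}+q_{22}-q_{12}-q_{21}\ \ge\ \frac{(q_{12}-q_{11})(q_{21}-q_{11})}{q_{11}}\ \ge\ 0.$$

Hence $q+\eta_c$ is TP$_2$. By (5), $C_{c+1}$ is obtained from $q+\eta_c$ by multiplying rows and columns by positive numbers.

(b) The ratio equals $C_c(x,z)/C_c(x,c)$ times the product, over $y\le i<c$, of

$$\frac{C_{i+1}(x,i+1)}{C_i(x,i)}=\frac{C_i(x,i+1)}{C_i(x,i)}+\eta_iC_i(i,i+1).$$

By (a), every factor is positive and increasing in $x$.

(c) Apply the same argument with rows and columns exchanged. ■

**Theorem 1** *For every MLR market and every $\alpha\in(0,1)$, the shadow kernel $\tilde P$ is a monotone Markov kernel.*

**Proof.** In Steps 1 to 3, $P$ is a finite matrix with positive entries.

*Step 1: identities.* From (5), for any function $f$,

$$(f-C_{c+1}f)(x)=(f-C_cf)(x)+\eta_cC_c(x,c)\,(f-C_cf)(c). \tag{6}$$

Taking $f=1$ gives

$$\phi_{c+1}-\phi_c=k_{c+1}-k_c=\eta_ck_c(c)\,C_c(\cdot,c). \tag{7}$$

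Since $Uf(c)=C_{c+1}f(c)$, equations (2), (6) and (7) at $x=c$ give

$$\hat f(c)=\frac{(f-C_cf)(c)}{k_c(c)}. \tag{8}$$

Finally, $M1_{\{\ge b\}}$ is the expected discount factor at the first date $t\ge0$ with $X_t\ge b$. Therefore $\alpha PM1_{\{<b\}}=\phi_b$, and

$$\alpha\sum_{y<b}\tilde P(c,y)=\hat\phi_b(c). \tag{9}$$

*Step 2: nonnegativity.* Fix $c$ and $y$, and put

$$d=\max\{c,y\},\qquad u=C_c(c,\cdot),\qquad v=C_y(\cdot,y),\qquad e=C_{\min\{c,y\}}(c,y).$$

By (7), (8) and (9), $\tilde P(c,y)$ is a positive multiple of

$$(v-C_cv)(c)=e-\sum_{z\ge d}u(z)v(z). \tag{10}$$

For $y\le c$, the equality in (10) is immediate because $e=v(c)$. For $y>c$ we have $e=u(y)$. The equality then follows from the strong Markov property at $\sigma_c$, which gives $v(c)=u(y)+\sum_{c\le z<y}u(z)v(z)$.

We claim that

$$v(x)u(z)\le e\,C_d(x,z)\qquad\text{for all }x,z\ge d. \tag{11}$$

If $y\le c$, Proposition 2(b) gives $C_c(x,z)/v(x)\ge C_c(c,z)/v(c)=u(z)/e$. If $y>c$, Proposition 2(c), with the roles of $c$ and $y$ exchanged, gives $C_y(x,z)/u(z)\ge C_y(x,y)/u(y)=v(x)/e$.

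Now choose $x\ge d$ to maximize $v$. Multiplying (11) by $v(z)$ and summing over $z\ge d$, we get

$$v(x)\sum_{z\ge d}u(z)v(z)\ \le\ e\,C_dv(x)\ \le\ \alpha e\,v(x).$$

So (10) is at least $(1-\alpha)e$, and $\tilde P(c,y)>0$.

*Step 3: monotonicity.* Fix $c<m$ and $2\le b\le m$. By (9) we must show that $\hat\phi_b(c+1)\le\hat\phi_b(c)$.

Put $\Delta=\phi_b-C_c\phi_b$. By (8), $\hat\phi_b(c)=\Delta(c)/k_c(c)$. By (6), (7) and (8), $\hat\phi_b(c+1)$ is a weighted average of this number and $\Delta(c+1)/k_c(c+1)$. It therefore suffices to prove

$$\frac{\Delta(c+1)}{k_c(c+1)}\le\frac{\Delta(c)}{k_c(c)}. \tag{12}$$

Define positive functions

$$g_y=\phi_{y+1}-\phi_y\quad(y<c),\qquad g_y=(1-\alpha)C_c(\cdot,y)\quad(y\ge c),\qquad \Phi=\sum_{y<b}g_y.$$

By (7) and Proposition 2(a) and (b), the ratio $g_y(c+1)/g_y(c)$ is increasing in $y$. We also have

$$\alpha k_c=\Phi+\sum_{z\ge b}g_z,\qquad \Delta=\Phi-\sum_{z\ge\max\{b,c\}}\frac{\phi_b(z)}{1-\alpha}\,g_z. \tag{13}$$

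The first identity holds because $\sum_yg_y=\phi_c+(1-\alpha)(\alpha-\phi_c)=\alpha k_c$. The second is immediate for $b\le c$, when $\Phi=\phi_b$. For $b>c$ it follows from the strong Markov identity

$$\phi_b=\phi_c+\sum_{c\le z<b}C_c(\cdot,z)\,\big(1-\alpha+\phi_b(z)\big).$$

Let $\lambda=\Phi(c+1)/\Phi(c)$. The ordering of the ratios gives $g_z(c+1)\ge\lambda g_z(c)$ for $z\ge b$. Since $\phi_b\ge0$, (13) yields

$$k_c(c+1)\ge\lambda k_c(c),\qquad \Delta(c+1)\le\lambda\Delta(c).$$

By Step 2 and (9), $\Delta(c)\ge0$. This proves (12).

*Step 4: zero entries.* Let $P$ be any finite stochastic TP$_2$ matrix. Let $H_\varepsilon$ be the stochastic matrix whose rows are proportional to $\varepsilon^{(x-y)^2}$, with $0<\varepsilon<1$. Then $PH_\varepsilon$ has positive entries, is TP$_2$ by the Cauchy–Binet formula, and tends to $P$ as $\varepsilon\to0$. Since $\tilde P$ depends continuously on $P$, the result holds for $P$.

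*Step 5: general state spaces.* Let $B$ be an upper half-line. Let $\sigma$ be the first date $t\ge1$ with $X_t\in B$, and let $\sigma'$ be the first such date $t>\tau$. As in Step 1, $\alpha PM1_B(x)=\mathbb E_x\alpha^\sigma$. Hence, by (2),

$$\alpha\tilde P(x,B)=\frac{\mathbb E_x[\alpha^\sigma-\alpha^{\sigma'}]}{\mathbb E_x[1-\alpha^\tau]}. \tag{14}$$

Fix upper half-lines $B'\subset B$. Take a sequence of finite partitions of $\mathcal X$ into intervals such that $B\cap\mathcal X$ and $B'\cap\mathcal X$ are unions of cells, and the cell containing any given point shrinks to that point. Choose one point in each cell, and let $\pi_i(x)$ be the chosen point of the cell of $x$ in partition $i$.

Let $X^i$ start at $x$ and move with kernel $P(\pi_i(\cdot),\cdot)$. Then $\pi_i(X^i)$ is a finite Markov chain, whose matrix $P_i$ is TP$_2$ by (1). The total variation distance between the laws of $X^i$ and $X$ up to date $t$ is at most

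$$\sum_{s<t}\mathbb E_x\big\|P(\pi_i(X_s),\cdot)-P(X_s,\cdot)\big\|.$$

This tends to zero by dominated convergence.

On any fixed finite path, $\pi_i$ preserves membership in $B$, and for large $i$ it preserves all strict inequalities and ties. Truncating $\sigma$, $\sigma'$ and $\tau$ at $t$ changes the expectations in (14) by at most $2\alpha^t$, and the denominator is at least $1-\alpha$. It follows that $\tilde P_i(\pi_i(x),B)\to\tilde P(x,B)$, and likewise for $B'$.

The finite case now gives $\tilde P(x,B\setminus B')\ge0$, and $\tilde P(x,B)\le\tilde P(x',B)$ for $x<x'$. A finite signed measure that is nonnegative on intervals is nonnegative. This completes the proof. ■

### 3.2 The Algorithm

The system (4) contains one perpetual stopping problem for every step and technical state. All of them can be replaced by the following procedure.

- Compute $M$ and $\tilde P$ once, from the market alone. For a finite market, the elimination (5) provides $U$, and hence $M$.
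- Replace each cash flow $r_n$ by $\hat r_n$. Costs that do not depend on the market are unchanged.
- Make one backward pass:

$$a_N=\hat r_N,\qquad a_n=\hat r_n+\alpha\tilde PQ_n(a_{n+1}^+). \tag{15}$$

**Theorem 2** *Let Assumptions 1 to 3 hold.*

*(a) Each $a_n(\theta,\cdot)$ is increasing, and $V_n=M(a_n^+)$. Funding is strictly optimal where $a_n>0$, waiting is strictly optimal where $a_n<0$, and both are optimal where $a_n=0$.*

*(b) Suppose that $\tilde P\ge0$, as in every MLR market. Let $\tilde X$ be a chain with kernel $\tilde P$, started at $x$ and independent of the technical states. Then*

$$a_0(\theta_0,x)=\sup_{1\le\nu\le N+1}\mathbb E\sum_{n<\nu}\alpha^n\hat r_n(\theta_n,\tilde X_n), \tag{16}$$

*where $\nu$ ranges over the stopping times of $(\theta_n,\tilde X_n)$.*

*(c) In an MLR market, (a) and (b) remain true if the condition $r_n(\theta,\cdot)\in\mathcal C$ is weakened to the condition that $\hat r_n(\theta,\cdot)$ is increasing.*

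**Proof.** The cone $\mathcal C$ is preserved by sums, by mixtures over $\theta$ and by $P$. By Proposition 1(b) and backward induction, all $G_n(\theta,\cdot)$ and $V_n(\theta,\cdot)$ lie in $\mathcal C$. Proposition 1 then shows that $\hat G_n$ is increasing, that its sign determines the decision, and that $V_n=M(\hat G_n^+)$. Applying $M^{-1}$ to the first equation in (4) gives

$$\hat G_n=\hat r_n+\alpha M^{-1}PMQ_n(\hat G_{n+1}^+).$$

Thus $\hat G_n=a_n$, which proves (a).

If $\tilde P\ge0$, then (15) is the backward induction for the finite-horizon stopping problem (16). This proves (b).

For (c), Theorem 1 and (15) show directly that every $a_n$ is increasing. Backward induction with Proposition 1(a) again gives $\hat G_n=a_n$ and $V_n=M(a_n^+)$. ■

There is no waiting in (16). The shadow firm works in every period until it abandons or launches. The real firm should fund a step exactly when the shadow firm would continue, and should suspend when the shadow firm would abandon. The same formula applies at later steps, since each is the first step of the remaining project.

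## 4 Numerical Example and Economic Analysis

### 4.1 Value Function and Investment Thresholds

A small example shows why the sign of $\tilde P$ matters. Take $\alpha=1/2$ and three states: slump, normal and boom. The matrices are

$$P=\begin{pmatrix}\frac12&0&\frac12\\0&\frac12&\frac12\\0&\frac12&\frac12\end{pmatrix},\qquad M=\begin{pmatrix}\frac23&0&\frac13\\0&\frac23&\frac13\\0&0&1\end{pmatrix},\qquad \tilde P=\begin{pmatrix}\frac12&-\frac16&\frac23\\0&\frac13&\frac23\\0&\frac13&\frac23\end{pmatrix}.$$

This market is monotone but not MLR. There is one pilot step, which costs 23. The expected launch payoff is $g=(-24,24,72)$, the present value of the increasing flow $(-36,0,48)$. We have $\hat g=(-72,0,72)$.

Table 1 compares a pilot that reveals nothing with one that reveals whether the payoff is $g+48$ or $g-48$, each with probability one half.

**Table 1: Exact solution of the example**

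| Pilot | $Q_0(a_1^+)$ | $a_0$ | $V_0$ | Funded in |
|---|---|---|---|---|
| Uninformative | $(0,0,72)$ | $(1,1,1)$ | $(1,1,1)$ | all states |
| Informative | $(0,24,72)$ | $(-1,5,5)$ | $(5/3,5,5)$ | normal and boom |

The informative pilot is worth more in every state, yet in a slump the firm postpones it. The information affects the launch decision only in the normal state, and a pilot begun in a slump cannot end there. The firm waits until the experiment has a chance of being useful.

### 4.2 Comparative Statics

Consider two projects with the same number of steps and given initial technical states. We say that the second, marked with primes, **resolves more technical uncertainty** if the two technical processes can be built on one probability space so that $\theta_n$ is a function of $(\theta'_0,\dots,\theta'_n)$ and

$$r_n(\theta_n,x)=\mathbb E\big[r'_n(\theta'_n,x)\mid\theta_0,\dots,\theta_n\big]\qquad\text{for all }n,x. \tag{17}$$

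This covers more informative tests of the same technology. It also covers multiplying the commercial cost by additional independent shocks of mean one that the pilot reveals.

We say that **technical uncertainty hastens investment** in a market if the following holds for every such pair of projects satisfying Assumptions 2 and 3. In every market state where it is optimal to fund the initial step of the first project, it is optimal to fund the initial step of the second.

**Theorem 3** *Let Assumption 1 hold.*

*(a) If $\tilde P\ge0$, technical uncertainty hastens investment. In particular, it does so in every MLR market.*

*(b) If $\mathcal X$ is finite, technical uncertainty hastens investment if and only if $\tilde P\ge0$. When it fails, it fails for projects with a single pilot step of constant positive cost.*

**Proof.** (a) Use the same shadow chain for both projects, independent of both technical processes. A stopping time $\nu$ that is admissible in (16) for the first project is admissible for the second. By (17), Fubini's theorem and independence,

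$$\mathbb E\big[1_{\{\nu>n\}}\hat r'_n(\theta'_n,\tilde X_n)\big]=\mathbb E\big[1_{\{\nu>n\}}\hat r_n(\theta_n,\tilde X_n)\big].$$

Hence $a'_0\ge a_0$. The claim follows from Theorem 2(a), and the MLR case from Theorem 1.

(b) Suppose that $\tilde P(c,y)<0$. Let $g$ be the present value of a strictly increasing flow. By Proposition 1(b), $\hat g$ is strictly increasing. Add a constant to $g$ so that $\hat g(y)=0$, and choose $0<\varepsilon<\min_{z\ne y}|\hat g(z)|$.

Both projects have one pilot step, of cost $I$. In the first, the launch payoff is revealed to be either a constant $R>0$ or $g$, with equal probabilities. In the second, the outcome $g$ is split equally into $g+\varepsilon$ and $g-\varepsilon$. Then (17) holds, and

$$\tfrac12\big[(\hat g+\varepsilon)^++(\hat g-\varepsilon)^+\big]=\hat g^++\tfrac{\varepsilon}{2}1_{\{y\}}.$$

By (15),

$$a_0(c)=-I+\tfrac\alpha2\big(R+\tilde P\hat g^+(c)\big),\qquad a'_0(c)=a_0(c)+\tfrac{\alpha\varepsilon}{4}\tilde P(c,y).$$

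For $R$ large we can choose $I>0$ with $a_0(c)>0>a'_0(c)$. In state $c$ the firm then strictly prefers to fund the first project and to postpone the second. ■

Formula (16) yields other comparisons in the same way. For instance, replacing a fixed outlay $A>0$ at step $n$ by an outlay $A/\alpha$ at step $n+1$ weakly raises the payoff of every $\nu$. In an MLR market it therefore never delays the initial step.

The model that Errais and Sadowsky solve numerically needs one more argument, because its launch can take place between funding dates. Revenue is a constant $\bar S$ and cost is $K=\theta e^{-X}$, where $X$ is a Brownian motion with drift, observed at the funding dates. Each pilot step costs $I>0$ and multiplies $\theta$ by an independent lognormal factor $\kappa_n$. The completed pilot is worth the perpetual American put on $K$ with strike $\bar S$, given by their equation (9).

**Proposition 3** *In this model, each pilot step is funded when $K$ is below a threshold. Increasing the variance of any $\log\kappa_n$, with $\mathbb E\kappa_n$ fixed, weakly raises all these thresholds.*

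**Proof.** Let $\beta>0$ solve $\alpha\,\mathbb Ee^{\beta(X_1-X_0)}=1$, and put $K^*=\beta\bar S/(1+\beta)$. The put is worth $\bar S-K$ for $K\le K^*$, and $(\bar S-K^*)(K^*/K)^\beta$ otherwise. Direct integration shows that this equals

$$r_N(K)=\int_0^\infty\beta e^{-\beta u}h(Ke^{-u})\,du,\qquad h(K)=\bar S\,(1-K/K^*)^+.$$

The market is MLR, with $\Psi=1$. The operators $P$, $U$ and $M$ are convolutions, so $k$ is constant and $\tilde P=P$. Write $Uf(x)=\int f(x+v)\,\mu(dv)$, with $\mu$ carried by $(0,\infty)$. Optional stopping of $\alpha^te^{\beta X_t}$ gives $\int e^{\beta v}\mu(dv)\le1$. By (2),

$$k\,\hat r_N(K)=\int_0^\infty\beta e^{-\beta u}\Big[1-\int_{(0,u]}e^{\beta v}\mu(dv)\Big]h(Ke^{-u})\,du.$$

The bracket is nonnegative, so $\hat r_N$ is nonnegative, convex and decreasing in $K$. Theorem 2(c) applies, and it gives $V_N=r_N$, the required boundary condition.

By (15), every $a_n$ is convex and decreasing in $K$. The stated change multiplies $\kappa_n$ by an independent factor of mean one. By Jensen's inequality and backward induction, it weakly raises all the functions $a_0,\dots,a_N$. ■

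The companion observation, that market volatility delays investment, does not hold for all volatilities even in this model. Suppose that $N\ge1$ and $v=\alpha^N\bar S-I\sum_{n<N}\alpha^n>0$. The project is worth at most $v$, so waiting is worth at most $\alpha v$. Now let market volatility tend to infinity with expected cost growth fixed. The cost after $N$ periods tends to zero in probability, so the value of funding all steps without pause tends to $v$. The initial cost threshold therefore tends to infinity. This is the effect of investment lags described by Bar-Ilan and Strange (1996).

### 4.3 Two Market Factors

We now restore stochastic revenues. Let $(\log S_t,\log K_t)$ be a Gaussian random walk with nonsingular covariance and kernel $P$. Assume that $\alpha_S:=\alpha\,\mathbb E[S_1/S_0]<1$, which means that revenues have a positive dividend rate.

The completed pilot is worth $W(S,K)$. We assume that $W$ is convex and positively homogeneous of degree one, and that for some $q>0$,

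$$(S-K)^+\le W\le S,\qquad W=S-K\ \text{ when }K\le qS. \tag{18}$$

These conditions hold for an immediate launch decision and for the perpetual American exchange option, the two cases in Errais and Sadowsky. They also hold when the launch must be on a funding date, with $q=1-\alpha_S$.

The last pilot step costs $I>0$. It multiplies $K$ by an independent lognormal factor $\kappa_\sigma$, with a fixed mean and with log-variance $\sigma^2$. Define

$$G_\sigma=-I+\alpha\,\mathbb EW(S_1,\kappa_\sigma K_1),\qquad V_\sigma=\sup_\nu\mathbb E\,\alpha^\nu G_\sigma(S_\nu,K_\nu),\qquad D_\sigma=G_\sigma-\alpha PV_\sigma,$$

where $\nu$ ranges over possibly infinite stopping times. Thus $D_\sigma$ is the advantage of funding over waiting.

**Theorem 4** *In this model, for all parameter values and all $\sigma'>\sigma\ge0$, there is a nonempty open set of states $(S,K)$ on which $D_\sigma>0>D_{\sigma'}$.*

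**Proof.** Use the coordinates $S$ and $x=\log(S/K)$. The functions $G_\sigma$ and $PV_\sigma$ are finite and convex in $(S,K)$, hence continuous. The same holds for $\sigma'$.

*Step 1: the gain from technical uncertainty.* By homogeneity, $G_{\sigma'}-G_\sigma=S\,b(x)$ for a continuous function $b$. By (18), the convex function $W(S,\cdot)$ is not affine. The strict form of Jensen's inequality therefore gives $b>0$.

Also by (18), $0\le W-(S-K)\le K1_{\{K>qS\}}$. The two technical factors have the same mean, so for every $p>1$,

$$S\,b(x)\le\alpha q^{1-p}\,\mathbb E\big[(\kappa_{\sigma'}K_1)^pS_1^{1-p}\big]=c_p\,Se^{-px} \tag{19}$$

with $c_p<\infty$. Thus $b$ decays faster than every exponential.

*Step 2: indifference points.* We have $0\le V_\sigma\le\alpha_SS$, and $\alpha_SS-c_0K-I\le G_\sigma\le\alpha_SS-I$ for a constant $c_0$. Hence

$$S\big[\alpha_S(1-\alpha_S)-c_0e^{-x}\big]-I\ \le\ D_\sigma\ \le\ \alpha_SS-I.$$

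So $D_\sigma<0$ when $S\le I$, and $D_\sigma>0$ on a set $\Gamma=\{S\ge S^*,\ x\ge x^*\}$. For $x\ge x^*$, let $S(x)\in[I,S^*]$ be the largest zero of $D_\sigma(\cdot,x)$.

*Step 3: waiting gains more than funding.* We have $V_{\sigma'}\ge V_\sigma$ everywhere. On $\Gamma$ we have $V_\sigma=G_\sigma$, so that $V_{\sigma'}-V_\sigma\ge S\,b(x)$ there.

Start from $(S(x),x)$ with $x\ge x^*+2$, and write $x_1=\log(S_1/K_1)$. On the event

$$S_1/S_0\in[S^*/I,\ 2S^*/I],\qquad x-x_1\in[1,2],$$

the next state lies in $\Gamma$. The pair $(S_1/S_0,\ x-x_1)$ has a continuous positive density that does not depend on the starting point. Hence there is an $\varepsilon>0$, independent of $x$, such that

$$D_{\sigma'}(S(x),x)\le S^*\Big[b(x)-\varepsilon\int_1^2b(x-u)\,du\Big]. \tag{20}$$

Suppose that the bracket is nonnegative for all $x\ge x^*+2$. Choose $p>1$ with $\varepsilon e^p\ge1$, and $c>0$ with $b(x)\ge ce^{-px}$ on $[x^*,x^*+2]$. Induction over unit intervals extends this lower bound to all $x\ge x^*$. This contradicts (19) with exponent $p+1$.

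Thus $D_{\sigma'}(S(x),x)<0$ for some $x$. Keeping $x$ fixed and raising $S$ slightly gives $D_\sigma>0>D_{\sigma'}$. By continuity, these inequalities hold on an open set. ■

The mechanism is the one seen in Table 1. When revenue is far above the commercial cost, a test performed today is unlikely to change the launch decision, while a later test is much more likely to do so. If the fixed pilot cost leaves the firm nearly indifferent, this favors waiting. The theorem establishes the reversal but gives no lower bound on its size.

## 5 Conclusions

In an MLR market with monotone cash flows, a pilot project that can be suspended has the same funding rule as a shadow project that can only be continued or abandoned. The shadow market does not depend on the project, so comparisons of shadow values become comparisons of real investment thresholds. This proves that technical uncertainty hastens investment in these markets, for any number of steps and any learning process independent of the market.

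The conclusion depends on the structure of the market. Stochastic monotonicity alone is not enough, and in finite monotone markets the exact condition is nonnegativity of the shadow kernel. In the two-factor lognormal model of Section 4.3, the conclusion fails in some states for every choice of parameters.

We have assumed one investment level per step, a fixed order of steps, free suspension and no deadline. A choice among investment levels introduces a maximum that need not commute with $M$, and our results do not cover that case.
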